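# Some Tightness Theorems for Gallager's Bound on General Coherent Rayleigh Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Qiu showed that Gallager's bound tends to zero at every rate below the capacity of a general channel. We ask whether it does so at the right speed. We consider Rayleigh fading known to the receiver, with arbitrary correlation across time and antennas and with no assumption of stationarity or ergodicity. For Gaussian random codes, we prove that if the bound equals $e^{-G}$, then the ensemble error probability is at least $10^{-6}(1+G)^{-2}e^{-G}$, at every positive rate and every block length. For the best codes under a fixed power constraint, we prove that the bound gives the optimal rate within $o(1)$ whenever the required error probability vanishes subexponentially. For stationary scalar fading, we bound this rate from both sides by the information spectrum of the quantized Doppler frequency. The first two results can fail when the fading has a nonzero mean.

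## I. Introduction

Gallager's bound of 1965 [1] guarantees codes of length $n$ and rate $R$ with error probability at most $\exp\{-nE^{(n)}(R)\}$. Yang and Qiu [2] studied it for the general channels of information-spectrum theory [3]. They pointed out that Gallager's function may then tend to zero with $n$, and proved that $nE^{(n)}(R)\to\infty$ at all rates below capacity nevertheless. Does $nE^{(n)}(R)$ grow as fast as the true exponent?

There is an obstacle. The function $nE^{(n)}(R)$ is always convex in $R$, while the true exponent of a general channel need not be. If the receiver knows a random state $\mathsf H$, and $\phi_{\mathsf H}$ is Gallager's function given the state, the obstacle appears in the inequality

$$
\mathbb E\min_{0\le\rho\le1}e^{\rho nR-\phi_{\mathsf H}(\rho)}\ \le\ \min_{0\le\rho\le1}\mathbb E\,e^{\rho nR-\phi_{\mathsf H}(\rho)}. \tag{1}
$$

The right side is Gallager's bound. The left side is also a valid bound, and it may be much smaller.

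For discrete memoryless channels, Gallager [4] proved that his exponent is exact for the random ensemble, and the prefactor has since been determined [5], [6]. Sphere-packing converses are known for product channels [7]. For multi-antenna fading, the bound was evaluated in [8], [9], and bounds like the left side of (1) were used for block fading in [10]. Error exponents for block fading with many antennas were studied in [11], [12]. Fading and state processes with memory were treated at a fixed error probability in [13], [14]. We know of no earlier tightness theorem for fading with arbitrary memory.

We show in this paper that the obstacle disappears for every Rayleigh fading law known to the receiver. The bound is tight for Gaussian random codes up to a factor quadratic in its own exponent (Theorem 1). At a fixed power, it gives the asymptotically optimal rate of the best codes at all subexponentially vanishing error probabilities (Theorem 2). For stationary scalar fading, we also identify what determines that rate (Theorem 3). For example, with a Cantor Doppler spectrum, $nE^{(n)}(R)$ has order $n^{\ln2/\ln3}$ at positive rates below capacity, and its ratio to the exponent of the best code tends to one.

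The main tool is Berndtsson's complex version of Prékopa's theorem [15], [16]. The idea of treating a level as the real part of a complex variable comes from Berman and Berndtsson [17], who used it for volumes of sublevel sets. We apply it to the coding rate.

## II. Definitions and Notations

A *general Rayleigh channel* is a sequence of channels

$$Y^n=\mathsf H^{(n)}X^n+Z^n,\qquad n=1,2,\dots,$$

where $Z^n\sim\mathcal{CN}(0,I_n)$ and the entries of the $n\times n$ matrix $\mathsf H=\mathsf H^{(n)}$ are jointly circularly symmetric complex Gaussian. Thus $\mathsf H=h(g)$, where $h(\cdot)$ is a complex linear map and $g\sim\mathcal{CN}(0,I_N)$ for some $N$. The matrix, the noise and the input are independent. The receiver knows $\mathsf H$, and the transmitter knows only its law.

No relation between different $n$ is assumed. Rectangular matrices are covered by adding zero rows or columns. We normalize so that $\mathbb E|\mathsf Hx|^2\le|x|^2$ for all $x$, where $|\cdot|$ is the Euclidean norm.

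With $W(y|x,h)=\pi^{-n}e^{-|y-hx|^2}$, Gallager's function is

$$E_0^{(n)}(\rho,X^n)=-\frac1n\ln\mathbb E\int\Bigl(\int W(y|x,\mathsf H)^{\frac1{1+\rho}}\,dP_{X^n}(x)\Bigr)^{1+\rho}dy .$$

For $R>0$, draw $\lceil e^{nR}\rceil$ codewords independently from $P_{X^n}$. By [1], the average probability of maximum likelihood decoding error is at most $\exp\{-n(E_0^{(n)}(\rho,X^n)-\rho R)\}$ for every $\rho\in[0,1]$.

For a covariance matrix $Q$, we write

$$\psi(h)=\ln\det(I+hQh^*),\qquad \phi_h(\rho)=\rho\ln\det\Bigl(I+\frac{hQh^*}{1+\rho}\Bigr),$$

$$\Phi_h(r)=\max_{0\le\rho\le1}\{\phi_h(\rho)-\rho r\},\qquad r\in\mathbb R .$$

If $X^n\sim\mathcal{CN}(0,Q)$, a Gaussian integration gives $e^{-nE_0^{(n)}(\rho,X^n)}=\mathbb Ee^{-\phi_{\mathsf H}(\rho)}$. We denote the ensemble error probability for this input by $\bar P_e^{(n)}(R,Q)$, and its Gallager exponent by

$$nE^{(n)}(R,Q)=\max_{0\le\rho\le1}\{-\ln\mathbb Ee^{-\phi_{\mathsf H}(\rho)}-\rho nR\}.$$

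When we discuss the best codes, we fix $S>0$ and require $|x|^2\le nS$ for each codeword. Let $\epsilon_n(R)$ be the infimum of the average error probabilities of codes with at least $e^{nR}$ codewords. For $L>0$, let $R_n^*(L)$ be the largest rate of a code with average error probability at most $e^{-L}$. Taking suprema over inputs with $|X^n|^2\le nS$ almost surely, we define

$$E^{(n)}(R)=\sup_{X^n}\max_{0\le\rho\le1}\{E_0^{(n)}(\rho,X^n)-\rho R\},\qquad R_n^{\rm G}(L)=\sup_{X^n}\sup_{0<\rho\le1}\frac{E_0^{(n)}(\rho,X^n)-L/n}{\rho}.$$

Then $R<R_n^{\rm G}(L)$ if and only if $nE^{(n)}(R)>L$. Gallager's bound gives $R_n^{\rm G}(L)\le R_n^*(L)$.

We use the following special case of a theorem of Berndtsson ([15]; see also [16, Theorem 1.2]).

**Berndtsson's theorem.** *Let $\varphi(t,g)$ be continuous and plurisubharmonic on $\mathbb C\times\mathbb C^N$, with $\varphi(t,e^{\mathrm i\theta}g)=\varphi(t,g)$ for all real $\theta$. If $\int e^{-\varphi(t,g)}dg$ is finite for every $t$, then $-\ln\int e^{-\varphi(t,g)}dg$ is subharmonic in $t$.*

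## III. Main Results

We begin with three lemmas. The first supplies the convexity that a general channel may lack.

**Lemma 1.** *For a general Rayleigh channel and any $Q$, the functions*

$$F_1(r)=\mathbb Ee^{-\Phi_{\mathsf H}(r)},\qquad F_2(r)=\Pr\{\psi(\mathsf H)\le r\}$$

*are log-concave on $\mathbb R$.*

*Proof.* By the Cauchy–Binet formula, $\det(I+BB^*)$ is the sum of the squared moduli of the maximal minors of $[\,I\ \ B\,]$. For $B=\sqrt\beta\,h(g)Q^{1/2}$ with $\beta>0$, these minors are holomorphic in $g$. Hence $\ln\det(I+\beta h(g)Qh(g)^*)$ is plurisubharmonic in $g$. It is also invariant under $g\mapsto e^{\mathrm i\theta}g$. The function

$$\varphi(t,g)=|g|^2+\max_{0\le\rho\le1}\{\phi_{h(g)}(\rho)-\rho\operatorname{Re}t\}$$

is a continuous supremum of plurisubharmonic functions, so it is plurisubharmonic. It is rotation invariant in $g$ and at least $|g|^2$. By Berndtsson's theorem, $-\ln F_1(\operatorname{Re}t)$ is subharmonic, which means that $-\ln F_1$ is convex.

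The same argument shows that $\mathbb E\exp(-k\max\{\psi(\mathsf H)-r,0\})$ is log-concave in $r$ for each $k>0$. As $k\to\infty$, it converges pointwise to $F_2(r)$. ∎

The second lemma is the elementary fact that the Chernoff bound is nearly tight for a log-concave tail.

**Lemma 2.** *Let $F:\mathbb R\to[0,1]$ be nondecreasing and log-concave, with $F(\infty)=1$. Suppose that $F$ is positive near $r$ and that $F(r)\le e^{-\ell}$, where $\ell>0$. Let $\kappa$ be the right derivative of $\ln F$ at $r$. Then some $\tau\in(0,\kappa)$ satisfies*

$$\int_{-\infty}^\infty\tau e^{\tau(r-u)}F(u)\,du\le e(1+\ell)e^{-\ell}.$$

*Proof.* Concavity gives $F(u)\le\min\{1,e^{-\ell+\kappa(u-r)}\}$, and $F(\infty)=1$ forces $\kappa>0$. For $\tau=\theta\kappa$ with $0<\theta<1$, the integral is therefore at most $e^{-\theta\ell}/(1-\theta)$. Take $\theta=\ell/(1+\ell)$. ∎

The third lemma concerns a fixed matrix $h$. Let $V,V'$ be independent with law $\mathcal{CN}(0,hQh^*)$, and let $Y=V+Z^n$. Define

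$$p(v,y)=\Pr\{|y-V'|\le|y-v|\},\qquad U_h(r)=\mathbb E\min\{1,e^rp(V,Y)\}.$$

This is the random-coding union bound of [18]. We estimate it from below by the usual change of measure, with a constant that does not depend on $h$, $Q$ or $n$.

**Lemma 3.** *The function $\phi_h$ is concave, and for every real $r$,*

$$U_h(r)\ge10^{-4}\,\frac{e^{-\Phi_h(r)}}{1+\Phi_h(r)}. \tag{2}$$

*Proof.* If $hQh^*=0$, then $\phi_h=0$ and $U_h(r)=\min\{1,e^r\}=e^{-\Phi_h(r)}$. Otherwise, after a rotation, the components of $V$ are independent with variances $\lambda_j$, not all zero. Fix $\rho\in[0,1]$, and put $\sigma=1+\rho$ and $a_j=\lambda_j/(\sigma+\lambda_j)$. Differentiation gives

$$\phi_h'(\rho)=\sum_j\Bigl[\ln\Bigl(1+\frac{\lambda_j}\sigma\Bigr)-\frac{\rho a_j}\sigma\Bigr],\qquad \phi_h''(\rho)=-\frac1{\sigma^2}\sum_ja_j(2+\rho a_j)<0 .$$

We first take $r=\phi_h'(\rho)$. Then

$$\Phi\equiv\Phi_h(r)=\phi_h(\rho)-\rho r=\frac{\rho^2}{\sigma}\sum_ja_j .$$

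Define

$$\imath(v,y)=\sum_j\Bigl[\ln\Bigl(1+\frac{\lambda_j}\sigma\Bigr)+\frac{|y_j|^2}{\sigma+\lambda_j}-\frac{|y_j-v_j|^2}\sigma\Bigr],\qquad dT=e^{\phi_h(\rho)-\rho\imath}\,dP_{VY}.$$

Multiplying out the Gaussian densities shows that $T$ is a probability measure. Under $T$, the $Y_j$ are independent $\mathcal{CN}(0,1+\lambda_j/\sigma)$, and the law of $V$ given $Y=y$ is $e^{\imath(v,y)}dP_V(v)$. Equivalently,

$$Y_j=\frac{\xi_j}{\sqrt{1-a_j}},\qquad V_j=a_jY_j+\sqrt{\sigma a_j}\,\zeta_j,$$

with $\xi_j,\zeta_j$ independent $\mathcal{CN}(0,1)$. The $j$th term of $\imath$ is then $\ln(1+\lambda_j/\sigma)$ plus the Hermitian form in $(\xi_j,\zeta_j)$ with matrix

$$B_j=\frac1\sigma\begin{pmatrix}a_j&\sqrt{\sigma a_j(1-a_j)}\\ \sqrt{\sigma a_j(1-a_j)}&-\sigma a_j\end{pmatrix}.$$

This form has mean $\operatorname{tr}B_j$ and variance $\operatorname{tr}B_j^2$. Hence under $T$ the mean of $\imath$ is $r$, and its variance $s^2$ satisfies

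$$\rho^2s^2=\frac{\rho^2}{\sigma^2}\sum_j(\rho^2a_j^2+2\sigma a_j)\le\Bigl(\sigma+\frac1\sigma\Bigr)\Phi\le\frac52\Phi . \tag{3}$$

Diagonalizing the $B_j$ writes $\imath$ as a constant plus a nonzero real linear combination of independent exponential variables. Its density is therefore log-concave, and so are its distribution function $F$ and the function $1-F$. Since $F(\imath)$ is uniform, Jensen's inequality gives $\ln F(r)\ge\mathbb E_T\ln F(\imath)=-1$. In the same way, $F(r)\le1-1/e$. Cantelli's inequality gives $F(r+2s)\ge4/5$.

It follows that the slope of $\ln F$ to the left of $r$ is at least

$$\frac1{2s}\ln\frac{4/5}{1-1/e}\ge\frac1{9s}.$$

Let $\mathcal J=(r-1/\rho,r]$, which means $(-\infty,r]$ if $\rho=0$. Using $1-e^{-1/x}\ge1/(1+x)$, we obtain

$$T\{\imath\in\mathcal J\}\ge\frac1{e(1+9\rho s)}. \tag{4}$$

Under $T$, let $\imath'=\imath(\tilde V,Y)$, where $\tilde V$ is a conditionally independent copy of $V$ given $Y$. Since $\imath(v,y)$ decreases with $|y-v|$ for fixed $y$,

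$$e^rp(V,Y)=\mathbb E_T\bigl[e^{r-\imath'}1\{\imath'\ge\imath\}\bigm|V,Y\bigr]\ge T\{\imath\le\imath'\le r\mid V,Y\}. \tag{5}$$

Then we have

$$
\begin{aligned}
U_h(r)&\overset{(a)}\ge e^{-\Phi-1}\,T\{\imath\in\mathcal J,\ \imath'\in\mathcal J,\ \imath\le\imath'\}\\
&\overset{(b)}\ge\tfrac12e^{-\Phi-1}\,T\{\imath\in\mathcal J\}^2\\
&\overset{(c)}\ge\frac{e^{-\Phi}}{2e^3\cdot204\,(1+\Phi)},
\end{aligned}
$$

where (a) follows from (5) and from $dP_{VY}/dT\ge e^{-\Phi-1}$ on $\{\imath\in\mathcal J\}$, and (b) from symmetry, conditional independence and Jensen's inequality. Step (c) follows from (4), because (3) and the Cauchy–Schwarz inequality give $(1+9\rho s)^2\le204(1+\Phi)$. This proves (2) for $\phi_h'(1)\le r\le\phi_h'(0)$.

For $r\ge\phi_h'(0)$, we have $\Phi_h(r)=0$, and $U_h$ is nondecreasing. For $r\le r_1=\phi_h'(1)$, we have $\Phi_h(r)=\Phi_h(r_1)+r_1-r$ and $U_h(r)\ge e^{r-r_1}U_h(r_1)$. Hence (2) holds for all $r$. ∎

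We can now answer the question for Gaussian random codes.

**Theorem 1.** *For a general Rayleigh channel, any $n\ge1$, any covariance $Q$ and any $R>0$, the number $G=nE^{(n)}(R,Q)$ satisfies*

$$\frac{10^{-6}}{(1+G)^2}\,e^{-G}\le\bar P_e^{(n)}(R,Q)\le e^{-G}. \tag{6}$$

*Proof.* The upper bound is Gallager's. Put $r=nR$ and $M=\lceil e^r\rceil$, so that $M-1\ge e^r/2$. Given $\mathsf H=h$ with $hQh^*\ne0$, ties have probability zero, and the ensemble error probability is

$$\mathbb E\bigl[1-(1-p(V,Y))^{M-1}\bigr]\ge\mathbb E\bigl[1-e^{-e^rp(V,Y)/2}\bigr]\ge\tfrac13U_h(r).$$

If $hQh^*=0$, it is $1-1/M\ge\frac13U_h(r)$. Let $\ell=-\ln F_1(r)$. The function $x/(1-\ln x)$ is convex on $(0,1]$, so Lemma 3 and Jensen's inequality give

$$\bar P_e^{(n)}(R,Q)\ge\frac{10^{-4}}3\cdot\frac{e^{-\ell}}{1+\ell}. \tag{7}$$

If $\ell=0$, we are done. Otherwise Lemma 1 allows us to apply Lemma 2 to $F_1$. Since $\Phi_h(u)+u$ is nondecreasing, the slope of $\ln F_1$ is at most one, and so $\tau<1$. For each $h$, put $u_h=\phi_h'(\tau)$. Since $\Phi_h$ is nonincreasing,

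$$\int_{-\infty}^\infty\tau e^{-\tau u-\Phi_h(u)}du\ge e^{-\tau u_h-\Phi_h(u_h)}=e^{-\phi_h(\tau)}.$$

Averaging over $h$, we obtain

$$e^{-G}\le e^{\tau r}\,\mathbb Ee^{-\phi_{\mathsf H}(\tau)}\le\int_{-\infty}^\infty\tau e^{\tau(r-u)}F_1(u)\,du\le e(1+\ell)e^{-\ell}. \tag{8}$$

Because $\ln(1+\ell)\le(1+\ell)/e$, inequality (8) implies $1+\ell\le3.2(1+G)$. Combining this with (7) and (8) gives (6), since $3e(3.2)^2<100$. ∎

*Remark 1.* By (8), the two sides of (1) differ by a factor of at most $9(1+G)$. Thus, for Rayleigh fading and Gaussian inputs, choosing $\rho$ separately for each fading realization improves the exponent by at most $\ln(1+G)+\ln9$.

*Remark 2.* The power $2$ in (6) cannot be replaced by any number below $1$. Take $n=2$, $\mathsf H=gI_2$ with $g$ scalar, $Q=SI_2$ and $nR=\ln S$, and let $S\to\infty$. The left side of (1) gives

$$\bar P_e^{(n)}\le\mathbb E\min\{1,4/(S|g|^4)\}\le4S^{-1/2}.$$

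On the other hand,

$$e^{-G}\ge\frac1{4e}\min_{0\le\rho\le1}\int_{1/S}^1(Sx^2)^{-\rho}dx\ge\frac{S^{-1/2}\ln S}{4e},$$

as the substitution $x=S^{-1/2}e^w$ shows. Hence $G=O(\ln S)$ and $e^{-G}/\bar P_e^{(n)}\ge(\ln S)/(16e)$.

Next we compare the bound with the best codes. We consider error probabilities that vanish more slowly than any exponential, which is the situation that led Yang and Qiu to let $\rho$ depend on $n$.

**Theorem 2.** *For a general Rayleigh channel with power constraint $S$, and for $12\le L\le n$,*

$$0\le R_n^*(L)-R_n^{\rm G}(L)\le11\bigl(1+\ln(1+S)\bigr)\frac{\ln L}L+3\sqrt{\frac Ln}. \tag{9}$$

*In particular, for fixed $S$, the difference tends to zero uniformly over all such channels if $L\to\infty$ and $L/n\to0$.*

*Proof.* We first bound $R_n^{\rm G}(L)$ from below. For any $Q$ with $\operatorname{tr}Q\le nS$, put $\Lambda(\rho)=-\ln\mathbb Ee^{-\rho\psi(\mathsf H)}$. Let $\beta=L/(1+L)$, and let $X^n$ be $\mathcal{CN}(0,\beta Q)$ conditioned on $|X^n|^2\le nS$. By Markov's inequality, the conditioning event has probability at least $1/(1+L)$. Hence for $0<\rho\le1$,

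$$e^{-nE_0^{(n)}(\rho,X^n)}\le(1+L)^2\,\mathbb E\det\Bigl(I+\frac{\beta\,\mathsf HQ\mathsf H^*}{1+\rho}\Bigr)^{-\rho}\le(1+L)^2\Bigl(\frac{1+\rho}\beta\Bigr)^{n\rho}e^{-\Lambda(\rho)}.$$

With $L_2=L+2\ln(1+L)\le2L$, this gives

$$nR_n^{\rm G}(L)\ge\frac{\Lambda(\rho)-L_2}\rho-n\rho-\frac nL. \tag{10}$$

Now take a code $x_1,\dots,x_M$ with error probability at most $e^{-L}$. Put $r=\ln M$, $Q=\frac1M\sum_ix_ix_i^*$ and $\Gamma=\ln(1+S)$. Let $\epsilon(h)$ be its error probability given $\mathsf H=h$. Fano's inequality and the Gaussian maximum entropy bound give

$$(1-\epsilon(h))\,r\le\psi(h)+\ln2. \tag{11}$$

By concavity and our normalization, $\mathbb E\psi(\mathsf H)\le n\Gamma$. Averaging (11) therefore gives $r\le2n\Gamma+1$. Define

$$u=(1-1/L)r-\ln2,\qquad\text{so that}\qquad r-u\le2n\Gamma/L+1. \tag{12}$$

If $u\le0$, then $r\le1$. Since $R_n^{\rm G}(L)\ge-L/n$, we get $r/n-R_n^{\rm G}(L)\le2\sqrt{L/n}$, which suffices.

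Suppose that $u>0$. By (11), $\psi(h)\le u$ implies $\epsilon(h)\ge1/L$. Hence $F_2(u)\le Le^{-L}$. Moreover, $F_2$ is positive near $u$, because $\psi(h(g))$ is continuous and vanishes at $g=0$. By Lemmas 1 and 2 with $\ell=L-\ln L$, there is a $\tau>0$ such that

$$\Lambda(\tau)\ge\tau u+L_1,\qquad L_1=L-1-2\ln L .$$

For $L\ge12$, we have $L_1\ge L/2$ and $L_2-L_1\le5\ln L$. Jensen's inequality gives $\Lambda(\tau)\le\tau n\Gamma$, so $1/\tau\le2n\Gamma/L$.

Let $\rho_1=\sqrt{L/n}$. If $\tau\le\rho_1$, we take $\rho=\tau$ in (10) and obtain

$$nR_n^{\rm G}(L)\ge u-10n\Gamma\frac{\ln L}L-n\rho_1-\frac nL.$$

If $\tau>\rho_1$, we take $\rho=\rho_1$. Since $\Lambda$ is concave and $\Lambda(0)=0$, we have $\Lambda(\rho_1)/\rho_1\ge\Lambda(\tau)/\tau\ge u$. Hence

$$nR_n^{\rm G}(L)\ge u-3n\rho_1-\frac nL.$$

In both cases, (12) shows that $r/n-R_n^{\rm G}(L)$ is at most the right side of (9). ∎

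*Remark 3.* Theorems 1 and 2 can both fail for Gaussian fading with a nonzero mean. Let $\mathsf H=c_n(1+n^{-1/4}g)I_n$, where $g$ is scalar and $c_n\to1$ is the normalizing factor. For $0<R<\Gamma$, the capacity given $g$ is below $R$ with probability $\exp\{-\sqrt n(J(R)+o(1))\}$, where

$$J(R)=\Bigl(1-\sqrt{(e^R-1)/S}\Bigr)^2.$$

For any fixed $\delta>0$, the conditional random-coding error is exponentially small in $n$ when this capacity exceeds $R+\delta$. By Fano's inequality, the conditional error is bounded away from zero when the capacity is below $R-\delta$. Hence both $-\ln\epsilon_n(R)$ and $-\ln\bar P_e^{(n)}(R,SI)$ equal $\sqrt n(J(R)+o(1))$.

Gallager's exponents are convex lower bounds on these functions, and $J(0)=1$, $J(\Gamma)=0$. They are therefore at most $\sqrt n(\frac12+o(1))$ at $R=\Gamma/2$. But $J(\Gamma/2)>0.57$ for $S=255$. Thus (6) fails, and so does (9) with $L=0.55\sqrt n$.

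It remains to see how fast $nE^{(n)}(R)$ actually grows. We answer this for *stationary scalar fading*. Here $\mathsf H=\operatorname{diag}(H_1,\dots,H_n)$, and the vector $H=(H_1,\dots,H_n)$ has covariance

$$K_\mu=\int v(\omega)v(\omega)^*\,d\mu(\omega),\qquad v(\omega)=(e^{2\pi\mathrm ik\omega})_{k=1}^n,$$

where the Doppler spectrum $\mu$ is any probability measure on $[0,1)$. Divide $[0,1)$ into the $n$ *cells* $[j/n,(j+1)/n)$, and let $\Delta_n(\omega)$ be the cell containing $\omega$. We define

$$m_n(L)=\mu\Bigl\{\omega:\ \ln\frac1{\mu(\Delta_n(\omega))}\ge\ln L\Bigr\},\qquad C(s)=\int_0^\infty\ln(1+sx)\,e^{-x}dx .$$

Thus $m_n(L)$ is the total mass of the cells of mass at most $1/L$. It is the tail of the information spectrum of the quantized Doppler frequency. The function $C(s)$ is the ergodic capacity at power $s$.

**Theorem 3.** *For every $S>0$ and $\delta>0$, there is a constant $A$ with the following property. For stationary scalar Rayleigh fading with any spectrum $\mu$, and for all $n$ and $L$ with $A\le L\le n/A$,*

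$$C\bigl(S\,m_n(AL)\bigr)-\delta\le R_n^{\rm G}(L)\le R_n^*(L)\le C\bigl(S\,m_n(L/A)\bigr)+\delta. \tag{13}$$

*Proof.* We take $A\ge12$. If $\mu=\mu'+\mu''$, we may write $H=H'+H''$ with independent Gaussian vectors of covariances $K_{\mu'}$ and $K_{\mu''}$. We use this standard splitting for both bounds. We also use that $z\mapsto\ln(1+q|z|^2)$ is $\sqrt q$-Lipschitz on $\mathbb C$.

For the lower bound, let $\mu'$ be the restriction of $\mu$ to the cells of mass at most $1/(AL)$, and put $m=m_n(AL)$. For $f(\omega)=x^*v(\omega)$, the large sieve argument of Gallagher [19] gives

$$x^*K_{\mu'}x\le\frac1{AL}\sum_\Delta\sup_\Delta|f|^2\le\frac1{AL}\int_0^1\bigl(n|f|^2+2|f||f'|\bigr)d\omega\le\frac{14n}{AL}|x|^2,$$

where the sum is over all cells, and the last step uses $\|f\|_2=|x|$ and $\|f'\|_2\le2\pi n|x|$.

Take $Q=SI$ and condition on $H''$. Writing $H'=K_{\mu'}^{1/2}g$, we see that $\psi(\mathsf H)$ is a $b$-Lipschitz function of $g$ with $b^2=14n^2S/(AL)$. Its conditional mean is at least $nC(Sm)$. Indeed, $w\mapsto\mathbb E\ln(1+S|w+H_k'|^2)$ is radial and subharmonic, so it is smallest at $w=0$.

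The Gaussian concentration inequality [20, Theorem 5.5] states that $\ln\mathbb Ee^{-\rho(f-\mathbb Ef)}\le\rho^2b^2/4$ for any real $b$-Lipschitz function $f$ of $g\sim\mathcal{CN}(0,I)$. Hence

$$\Lambda(\rho)\ge\rho nC(Sm)-\frac{4\rho^2n^2S}{AL}.$$

Taking $\rho=\sqrt A\,L/n\le1/\sqrt A$ in (10), we obtain $R_n^{\rm G}(L)\ge C(Sm)-4(S+1)/\sqrt A$. This gives the lower bound for large $A$.

For the upper bound, let $\mu''$ be the restriction of $\mu$ to the cells of mass greater than $A/L$. Now $\mu'$ has mass $m=m_n(L/A)$. Fix an integer $J\ge7$ and put $\eta=(2\pi/J)^2$. Divide each of these cells into $J$ equal parts. The vectors $v(\cdot)$ at the left endpoints of the parts span a space of dimension $D\le JL/A$. For every $\omega$ in these cells, $v(\omega)$ lies within squared distance $\eta n$ of that space. The eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ of $K_{\mu''}$ therefore satisfy

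$$\sum_{j>D}\kappa_j\le\eta n,\qquad\sum_j\kappa_j\le n.$$

Write $|H''|^2=\sum_j\kappa_j|g_j|^2$ with independent standard $g_j$, independent of $H'$. Let $B$ be the event that $|g_j|^2\le\eta$ for all $j\le D$. If $A\ge2J\ln(2/\eta)$, then

$$\Pr(B)\ge(\eta/2)^D\ge e^{-L/2},\qquad\mathbb E\bigl[|H''|^2\bigm|B\bigr]\le2\eta n. \tag{14}$$

Take a code with error probability at most $e^{-L}$, define $Q$ as in the proof of Theorem 2, and put $q_k=Q_{kk}$. Then we have

$$
\begin{aligned}
\mathbb E[\psi(\mathsf H)\mid B]&\overset{(a)}\le\sum_k\mathbb E\bigl[\ln(1+q_k|H_k|^2)\bigm|B\bigr]\\
&\overset{(b)}\le\sum_kC(q_km)+\sum_k\sqrt{q_k}\;\mathbb E\bigl[|H_k''|\bigm|B\bigr]\\
&\overset{(c)}\le nC(Sm)+n\sqrt{2\eta S},
\end{aligned}
$$

where (a) follows from Hadamard's inequality, (b) from the Lipschitz bound and the independence of $H'$ and $B$, and (c) from the concavity of $C$, the Cauchy–Schwarz inequality and (14).

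By (14), we also have $\mathbb E[\epsilon(\mathsf H)\mid B]\le e^{-L/2}\le e^{-A/2}$. Averaging (11) given $B$ and using $n\ge A^2$, we obtain

$$R_n^*(L)\le\frac{C(Sm)+\sqrt{2\eta S}+A^{-2}}{1-e^{-A/2}}.$$

Choosing first $J$ and then $A$ large gives (13). ∎

**Corollary 1.** *Consider stationary scalar Rayleigh fading with spectrum $\mu$ and fixed power $S$.*

1. *Let $m_{\rm ac}$ be the mass of the absolutely continuous part of $\mu$. If $0<R<C(Sm_{\rm ac})$, then $\liminf_nE^{(n)}(R)>0$. If $R>C(Sm_{\rm ac})$, then $E^{(n)}(R)\to0$ and $\frac1n\ln\epsilon_n(R)\to0$.*
2. *Suppose that $\alpha(\omega)=\lim_n\frac{-\ln\mu(\Delta_n(\omega))}{\ln n}$ exists $\mu$-almost everywhere. If $0<\beta<1$ and $\mu\{\alpha=\beta\}=0$, then*
$$\lim_{n\to\infty}R_n^{\rm G}(n^\beta)=\lim_{n\to\infty}R_n^*(n^\beta)=C\bigl(S\,\mu\{\alpha>\beta\}\bigr).$$
3. *Let $\mu$ be the middle-thirds Cantor measure, and let $d=\ln2/\ln3$. For $0<R<C(S)$,*
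$$nE^{(n)}(R)=\Theta(n^d)\qquad\text{and}\qquad\lim_{n\to\infty}\frac{-\ln\epsilon_n(R)}{nE^{(n)}(R)}=1.$$

*Proof.* 1) The cells of mass greater than $1/(bn)$ have total length at most $b$. Hence $\inf_nm_n(bn)\ge m_{\rm ac}-o(1)$ as $b\to0$. On the other hand, all but an arbitrarily small part of the singular component of $\mu$ lies on a compact null set, and such a set meets $o(n)$ cells. Hence $\limsup_nm_n(bn)\le m_{\rm ac}$ for every $b>0$. Apply Theorem 3 with $L=\gamma n$, taking first $\delta$ and then $\gamma$ small.

2) For every $b>0$, we have $m_n(bn^\beta)\to\mu\{\alpha>\beta\}$. Apply Theorem 3 and let $\delta\to0$.

3) For some constant $c$, every cell has mass at most $cn^{-d}$, and at most $cn^d$ cells have positive mass. Thus $m_n(L)=1$ for $L\le n^d/c$, and $m_n(L)\le cn^d/L$ for all $L$. By Theorem 3, there are $b_1,b_2>0$ such that $R_n^{\rm G}(b_1n^d)>R>R_n^*(b_2n^d)$ for large $n$. With $L_n=-\ln\epsilon_n(R)$, this gives

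$$b_1n^d\le nE^{(n)}(R)\le L_n\le b_2n^d.$$

Since $R_n^*(L_n-1)\ge R$, Theorem 2 provides positive numbers $\delta_n\to0$ with $nE^{(n)}(R-\delta_n)>L_n-1$. By convexity,

$$nE^{(n)}(R-\delta_n)\le nE^{(n)}(R)+\frac{2\delta_n}R\,nE^{(n)}(R/2)=nE^{(n)}(R)+o(n^d).$$

Hence $L_n/(nE^{(n)}(R))\to1$. ∎

## IV. Conclusions and Discussions

For Rayleigh fading known to the receiver, Gallager's bound has the right exponent for Gaussian random codes, up to a logarithmic term, whatever the memory of the channel. At a fixed power, it also has the right rate for the best codes when the error probability vanishes subexponentially. Corollary 1 shows that the vanishing exponent considered in [2] occurs for stationary Gaussian fading. Informally, a component of the Doppler spectrum contributes to the rate at error probability $e^{-L}$ only if it is spread over more than about $L$ frequency cells.

The linearity of $h(g)$ was used in Theorems 1 and 2 only through three facts: $h$ is holomorphic, $h(0)=0$, and $h(g)Qh(g)^*$ is invariant under $g\mapsto e^{\mathrm i\theta}g$. Both theorems therefore hold, with the same constants and normalization, when the entries of $h$ are homogeneous complex polynomials of a common positive degree. This includes products of independent Rayleigh matrices.

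Two questions remain open. First, we have shown only that the best power of $1+G$ in (6) lies between $1$ and $2$. Second, when $L$ is proportional to $n$, the right side of (9) does not vanish. In that range our results give the exact exponent of the Gaussian ensemble, but not the reliability function of the best codes.
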